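# A Short Proof of the Generalization Bound for CATE Estimation with Missing Treatment Information

Claude

*Autonomous unpublished manuscript*

**Abstract.** When treatments are only partly recorded, an estimator of the conditional average treatment effect (CATE) must generalize across two covariate shifts. Kuzmanovic, Hatt, and Feuerriegel (2023) bounded its error by two factual losses and two integral probability metrics, using six lemmas and eight auxiliary losses. In this paper, we derive the same bound, with the same constants, from one identity between covariate distributions. The proof uses no counterfactual loss, no conditional independence, and no densities. It also gives the cases of equality, and we show that the bound is attained at every missingness rate in $(0,1)$.

## 1 INTRODUCTION

Personalized decisions depend on knowing how the effect of a treatment varies between individuals. A common approach fits one outcome model per treatment and takes their difference. If some treatments are unrecorded, each model is fitted only to individuals whose treatment is both recorded and of the right kind. Its predictions are nevertheless needed for everyone.

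Kuzmanovic et al. (2023, Theorem 1) quantify the cost of this double selection. Their proof splits the error into a factual and a counterfactual part, transfers both parts to the population with recorded treatments, and splits them again by treatment group. We show that the factual–counterfactual split can be omitted. The population distribution equals the training distribution of either model plus two signed corrections, one for each shift. Integrating the loss against this identity gives the theorem.

Our **contributions** are:

1. We give a self-contained proof of the full bound from a single one-line lemma.
2. We show that the inequality needs neither ignorability nor a differentiable representation.
3. We characterize equality and show that no coefficient can be improved on its own.

## 2 RELATED WORK

Two lines of research bear on this paper: (i) CATE estimation with missing treatments, and (ii) generalization bounds with fully recorded treatments.

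**(i) CATE estimation with missing treatments.** The setting and the theorem are due to Kuzmanovic et al. (2023). Later work studies treatment policies (Sundberg et al., 2026), nonignorable missingness (Zuo et al., 2026), and Bayesian imputation (Lim and Reiter, 2026). We know of no proof of the bound other than the original one.

**(ii) Bounds with fully recorded treatments.** Shalit et al. (2017) proved the bound for one shift by way of factual and counterfactual losses. We take from them the use of the bias–variance decomposition and of $(a-b)^2\le 2a^2+2b^2$.

The closest argument to ours is that of Johansson et al. (2022). They bound the CATE error by the population risks of the two outcome models, and compare each risk with its factual counterpart through an integral probability metric, without requiring overlap. Csillag et al. (2024) also treat each outcome model separately, using a $\chi^2$ divergence.

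The idea of working one outcome model at a time thus comes from earlier work. With no missing treatments, our argument is essentially the unweighted case of that of Johansson et al. What we add is the identity that handles both shifts at once with exactly the required coefficients, and the analysis of equality.

## 3 PROBLEM SETUP

We keep the notation of Kuzmanovic et al. (2023). Let $p$ be the joint law of covariates $X\in\mathcal X$, a treatment $T\in\{0,1\}$, an indicator $R\in\{0,1\}$ that the treatment is recorded, and real potential outcomes $Y_0,Y_1$. All functions are measurable.

**Assumption 1** *(Nonempty groups). The events $\{R=0\}$, $\{R=1,T=0\}$, and $\{R=1,T=1\}$ have positive probability.*

This only ensures that the conditional laws below exist. It follows from the assumptions of the original paper, under which $p(r,t\mid x)=p(r\mid x)\,p(t\mid x)>0$.

Let $\Phi:\mathcal X\to\mathcal Z$ be a representation, let $h_0,h_1:\mathcal Z\to\mathbb R$ be hypotheses, and put $f_t=h_t\circ\Phi$. Write
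$$
m_t(x)=\mathbb E[Y_t\mid X=x],\qquad s_t(x)=\operatorname{Var}(Y_t\mid X=x),\qquad e_t=f_t-m_t .
$$
The CATE is $\tau=m_1-m_0$, and its estimate is $\hat\tau=f_1-f_0$. The error to be bounded is
$$
\epsilon_{\mathrm{PEHE}}=\mathbb E\big[(\hat\tau(X)-\tau(X))^2\big]=\mathbb E\big[(e_1(X)-e_0(X))^2\big].
$$
The pointwise squared loss and the two factual losses are
$$
l_{h,\Phi}(x,t)=\mathbb E\big[(Y_t-f_t(x))^2\mid X=x\big],\qquad
\epsilon_{\mathrm F}^{R=1,T=t}=\mathbb E\big[l_{h,\Phi}(X,t)\mid R=1,T=t\big].
$$
The noise term (Definition 8 of the original paper) is the least of four numbers:
$$
\sigma_Y^2=\min_{t,t'\in\{0,1\}}\mathbb E\big[s_t(X)\,\mathbf 1\{T=t'\}\big]. \tag{1}
$$

Let $p_\Phi$ be the law of $\Phi(X)$, with superscripts denoting conditioning. A family $G$ of functions $\mathcal Z\to\mathbb R$ defines the integral probability metric $\mathrm{IPM}_G(q,q')=\sup_{g\in G}\left|\int g\,\mathrm d(q-q')\right|$. We abbreviate the sizes of the two shifts by
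$$
\Delta_T=\mathrm{IPM}_G\big(p_\Phi^{R=1,T=0},p_\Phi^{R=1,T=1}\big),\qquad
\Delta_R=\mathrm{IPM}_G\big(p_\Phi^{R=0},p_\Phi^{R=1}\big).
$$
An upper bound containing an infinite loss or IPM is read as $+\infty$.

## 4 THEORY: GENERALIZATION BOUND

The argument has two steps:

- *Step 1.* We write the population distribution as a training distribution plus two corrections (Lemma 1).
- *Step 2.* We integrate the loss against this identity (Theorem 1).

Both proofs are in Supplement A.

**Step 1.** Let $v=p(R=0)$ and $u_t=p(T=1-t\mid R=1)$, so that $u_0+u_1=1$.

**Lemma 1** *For $t=0,1$,*
$$
p_\Phi=p_\Phi^{R=1,T=t}+u_t\big(p_\Phi^{R=1,T=1-t}-p_\Phi^{R=1,T=t}\big)+v\big(p_\Phi^{R=0}-p_\Phi^{R=1}\big). \tag{2}
$$

**Step 2.** The three terms of Eq. (2) yield the factual loss, the treatment shift, and the missingness shift. Summed over the two models, the shifts receive the weights $u_0+u_1=1$ and $v+v=2v$.

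**Theorem 1** (Kuzmanovic et al., 2023) *Let $\Phi$ be invertible with inverse $\Psi$. Suppose that, for some $B_\Phi>0$, both functions $g_t(z)=l_{h,\Phi}(\Psi(z),t)/B_\Phi$, $t=0,1$, belong to $G$. Then*
$$
\epsilon_{\mathrm{PEHE}}\le 2\Big[\epsilon_{\mathrm F}^{R=1,T=1}+\epsilon_{\mathrm F}^{R=1,T=0}+B_\Phi\,\Delta_T+2v\,B_\Phi\,\Delta_R-4\sigma_Y^2\Big]. \tag{3}
$$

We add three remarks. First, the proof shows why the auxiliary losses of the original argument are unnecessary. The factual and counterfactual losses are needed only through their sum, and
$$
l_{h,\Phi}(X,T)+l_{h,\Phi}(X,1-T)=l_{h,\Phi}(X,0)+l_{h,\Phi}(X,1)
$$
does not depend on $T$. The original proof separates the two terms on the left and later recombines them using $R\perp\!\!\!\perp T\mid X$. Working with the right side removes both operations, the independence assumption, and all eight auxiliary losses.

Second, some hypotheses can be relaxed. Invertibility is used only to write $l_{h,\Phi}(\cdot,t)=B_\Phi\,g_t\circ\Phi$ with $g_t\in G$, so any representation admitting this factorization will do. If $v=0$, the proof applies with the terms containing $v$ deleted. Ignorability plays no part in the inequality, although it is still needed to estimate the factual losses from data.

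Third, the weights $u_t$ must be conditional on $R=1$. Lemma 3 in the main text of the original paper uses the unconditional weight $p(T=0)$ and can fail as printed (Supplement C). The weight cancels in the end, so the theorem is unaffected.

## 5 SHARPNESS OF THE BOUND

The cases of equality can be read off from the proof. The following result is not needed for Theorem 1 and is proved in Supplement B.

**Proposition 1** *Under the conditions of Theorem 1, suppose the right side of Eq. (3) is finite. Equality holds if and only if*

*(i) $e_0(X)+e_1(X)=0$ almost surely;*

*(ii) the four numbers in Eq. (1) coincide; and*

*(iii) for $t=0,1$,*
$$
\int g_t\,\mathrm d\big(p_\Phi^{R=1,T=1-t}-p_\Phi^{R=1,T=t}\big)=\Delta_T,\qquad
\int g_t\,\mathrm d\big(p_\Phi^{R=0}-p_\Phi^{R=1}\big)=\Delta_R .
$$

*For each $v\in(0,1)$, equality is attained in a model that satisfies positivity and ignorability for both $T$ and $R$, and in which both factual losses, $\Delta_T$, $\Delta_R$, and $\sigma_Y^2$ are positive.*

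Hence Eq. (3) becomes false if any one positive coefficient is lowered, or if the factor $4$ on $\sigma_Y^2$ is raised.

## 6 DISCUSSION

The generalization bound for missing treatments follows from the law of total probability, the bias–variance decomposition, and $(a-b)^2\le2a^2+2b^2$. Eq. (2) also explains its coefficients: the two outcome models share the cost of the treatment shift, whereas each pays for the missingness shift. These coefficients are sharp over all admissible families $G$. Better bounds for particular families, or bounds of a different form, remain possible.

## A PROOF OF THEOREM 1

*Proof of Lemma 1.* By total probability, the first two terms on the right of Eq. (2) add up to $p_\Phi^{R=1}$, and adding the third gives $(1-v)\,p_\Phi^{R=1}+v\,p_\Phi^{R=0}=p_\Phi$. ∎

*Proof of Theorem 1.* We may assume that the factual losses and IPMs are finite, so $g_t$ is integrable against each term on the right of Eq. (2). For $t=0,1$,
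$$
\mathbb E[e_t(X)^2]+2\sigma_Y^2\;\le\;\mathbb E[l_{h,\Phi}(X,t)]\;\le\;\epsilon_{\mathrm F}^{R=1,T=t}+u_tB_\Phi\Delta_T+vB_\Phi\Delta_R. \tag{4}
$$
The left inequality holds because $l_{h,\Phi}(\cdot,t)=e_t^2+s_t$, and $\mathbb E[s_t(X)]$ is the sum of two of the four numbers in Eq. (1). The right inequality follows by integrating $B_\Phi g_t$ against Eq. (2), since $B_\Phi g_t\circ\Phi=l_{h,\Phi}(\cdot,t)$ and $g_t\in G$.

Add Eq. (4) for $t=0$ and $t=1$. Since $u_0+u_1=1$ and $(e_1-e_0)^2\le2(e_0^2+e_1^2)$, this gives Eq. (3). ∎

## B PROOF OF PROPOSITION 1

**Equality conditions.** The proof of Theorem 1 uses three inequalities.

- The inequality $(e_1-e_0)^2\le2(e_0^2+e_1^2)$ has slack $(e_0+e_1)^2$, so it is tight in expectation exactly under (i).
- The left inequality in Eq. (4) is tight for both $t$ exactly under (ii).
- Since $u_0,u_1,v>0$, the right inequality in Eq. (4) is tight for both $t$ exactly under (iii).

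**A model attaining equality.** Fix $v\in(0,1)$ and put $\kappa_t=2t-1$. Let $X=(X_1,X_2)$ be uniform on $\{-1,1\}^2$. Given $X=x$, draw $R,T,Y_0,Y_1$ independently with
$$
p(R=1\mid x)=(1-v)(1-vx_1),\qquad p(T=1\mid x)=\tfrac12+\tfrac14x_1x_2,\qquad Y_t\sim\mathcal N(0,\;3+x_1+\kappa_tx_2),
$$
where the second parameter is the variance. Set $Y=Y_T$. Positivity and ignorability hold, and $p(R=0)=v$.

Let $\Phi$ be the identity, $h_t\equiv\kappa_t$, and $B_\Phi=1$. Take
$$
G=\{z\mapsto a+b_1z_1+b_2z_2:\ a\in\mathbb R,\ |b_1|\le1,\ |b_2|\le1\}.
$$
Then $l_{h,\Phi}(x,t)=4+x_1+\kappa_tx_2$ belongs to $G$, and $\mathrm{IPM}_G$ is the $\ell_1$ distance between means.

Put $W=X_1X_2$, so that $X_2=X_1W$. The pairs $(X_1,R)$ and $(W,T)$ are independent. Moreover, $\mathbb E[X_1\mid R=1]=-v$, $\mathbb E[X_1\mid R=0]=1-v$, and $\mathbb E[W\mid T=t]=\kappa_t/2$. Therefore
$$
\begin{aligned}
\mathbb E[X\mid R=1]&=(-v,\,0), & \mathbb E[X\mid R=0]&=(1-v,\,0),\\
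\mathbb E[X\mid R=1,T=t]&=(-v,\,-\kappa_tv/2), & \mathbb E[X\mid T=t]&=(0,\,0).
\end{aligned}
$$
It follows that $\Delta_R=1$, $\Delta_T=v$, and both factual losses equal $4-3v/2$. Since $p(T=t)=1/2$, all four numbers in Eq. (1) equal $3/2$. The right side of Eq. (3) is thus
$$
2\,[\,8-3v+v+2v-6\,]=4 .
$$
The left side is also $4$, because $\hat\tau\equiv2$ and $\tau\equiv0$. ∎

## C THE TREATMENT WEIGHT

With $u=p(T=0)$, Lemma 3 in the main text of Kuzmanovic et al. (2023) asserts that
$$
\mathbb E\big[l_{h,\Phi}(X,1-T)\mid R=1\big]\le u\,\epsilon_{\mathrm F}^{R=1,T=1}+(1-u)\,\epsilon_{\mathrm F}^{R=1,T=0}+B_\Phi\Delta_T .
$$
Let $X$ be uniform on $\{0,1\}$, and let $R$ and $T$ be independent given $X$, with $p(R=1\mid x)=p(T=0\mid x)=(1+2x)/4$. Take $Y_0=Y_1=0$, $\Phi$ the identity, $h_t\equiv t$, $B_\Phi=1$, and $G$ the constant functions.

Then $l_{h,\Phi}(x,t)=t$ and $\Delta_T=0$. The left side equals $p(T=0\mid R=1)=5/8$, whereas the right side equals $1/2$. Replacing $u$ by $p(T=0\mid R=1)$ throughout repairs the lemma and the original proof.
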